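\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE Decentralized Fictitious Play with Vanishing Switching Costs Nearly Settles in Sparse Random Near-Potential Games up to a Quasi-Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a near-potential network game can be before fictitious play stops settling. The potential consists of arbitrary pairwise terms on a graph of bounded degree, plus independent random preferences with bounded densities. The $N$ agents have a fixed number of actions and play a pairwise game within distance $\delta$ of this potential. They use decentralized fictitious play (DFP) over a time-varying network, with a random switching cost that vanishes over time. If $\delta\le\exp(-C\sqrt{\log N})$, then with high probability all but $o(N)$ agents stop switching, and every limit point of the empirical frequencies is a $\sqrt\delta$-Nash equilibrium. The order of the exponent is optimal. In games with degree three, $192$ actions and $\delta\le\exp(-c\sqrt{\log N})$, the frequencies of all but $o(N)$ agents can oscillate forever with high probability, whatever the initial beliefs. Both results also hold for continuous-time fictitious play without switching costs, in generic games and from almost every initial belief.
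\end{abstract}

\section{Introduction}

Potential games \cite{ms96} model teams whose members share an objective, and fictitious play (FP) approaches the set of Nash equilibria (NE) in them \cite{ms96fp}. In a real team, each member's incentives match the objective only up to an error $\delta$. Candogan, Ozdaglar and Parrilo \cite{cop} showed that FP then ends up near a single NE if there are finitely many equilibria and $\delta$ is small enough. Ayd{\i}n, Arefizadeh and Eksin \cite{aae21,aae22} extended this analysis to decentralized FP (DFP), in which agents learn about each other through a time-varying network. Their motivation is large-scale systems, but the guarantees weaken with scale. They require the $2N\delta$-equilibria to lie in disjoint neighborhoods of the exact equilibria. With bounded utilities and at least two equilibria, this forces $\delta=O(1/N)$.

Other work leaves the effect of size open. In exact potential games on sparse graphs, individual agents are known to stop moving under sequential improvement dynamics, even in some infinite systems \cite{nns,bt}. Random perturbations of the payoffs also speed up such dynamics \cite{bkm}. Without a potential, large random network games contain best-response cycles \cite{bks}, and convergence in near-potential network games has been obtained by refusing gains below the known error \cite{rokade}. A cycle that involves a few agents does little harm to a large team. The question we address is whether such cycles stay local.

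We answer it for pairwise games near a potential that has bounded degree and independent random individual preferences. Agents use DFP with an arbitrarily small random switching cost that vanishes over time and does not depend on $\delta$. For a fixed degree of at least three and a large enough fixed number of actions, the critical size over this class is
\begin{equation}\label{eq:law}
N=\exp\big(\Theta(\log^2(1/\delta))\big).
\end{equation}
Below this size, outside an event of small probability, the expected fraction of agents who keep switching is $O(\delta)$, and no agent has limiting regret above $\sqrt\delta$ (Theorem~\ref{thm:main}). The regret bound is $O(\delta)$ when $N$ is polynomial in $1/\delta$. Above this size there are games in which one rare group of $O(\log(1/\delta))$ agents amplifies the error and keeps almost all agents oscillating (Theorem~\ref{thm:lower}). Both theorems also cover classical continuous-time FP in generic games, from almost every initial belief. We do not prove them for discrete-time DFP with no switching cost.

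\section{Near-Potential Games}

A game $\Gamma$ has agents $\cN=\{1,\dots,N\}$, a common set $\cA$ of $K\ge2$ actions, and utilities $u_i:\cA^N\to\mathbb R$. We identify actions with unit vectors and extend functions on $\cA^N$ multilinearly to mixed profiles. All norms are $\ell^1$ norms.

\begin{definition}[Potential Games \cite{ms96}]
A game $\hat\Gamma$ with utilities $\hat u_i$ has potential $u$ if $\hat u_i(b,a_{-i})-\hat u_i(a)=u(b,a_{-i})-u(a)$ for all $i\in\cN$, $b\in\cA$ and $a\in\cA^N$.
\end{definition}

\begin{definition}[Maximum Pairwise Difference \cite{cop}]
The distance $d(\Gamma,\hat\Gamma)$ is the largest value of
\[
\big|u_i(b,a_{-i})-u_i(a)-\hat u_i(b,a_{-i})+\hat u_i(a)\big|
\]
over all $i$, $b$ and $a$.
\end{definition}

\begin{definition}[Pairwise Games]
A game is pairwise, or polymatrix, if each utility has the form $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$.
\end{definition}

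Network coordination games and congestion games with affine costs are pairwise. The regret of agent $i$ at a mixed profile $\sigma$ is
\[
R_i(\sigma)=\max_{b\in\cA}u_i(b,\sigma_{-i})-u_i(\sigma).
\]
The set of $\alpha$-NE is $\Sigma_\alpha=\{\sigma:\max_iR_i(\sigma)\le\alpha\}$.

\section{Decentralized Fictitious Play}

Let $a_{i,t}$ be the action of agent $i$ at time $t$, and let $f_{i,t}=t^{-1}\sum_{s\le t}a_{i,s}$ be its empirical frequency. Agent $i$ hears only from its neighbors $\cN_{i,t}$ in a communication network $(\cN,\cE_t)$. As in \cite{aae22}, it keeps an estimate $\upsilon^i_{j,t}$ of each $f_{j,t}$. We set $\upsilon^j_{j,t}=f_{j,t}$ and
\begin{equation}\label{eq:cons}
\upsilon^i_{j,t}=\sum_{l\in\cN_{i,t}\cup\{i\}}w^i_{jl,t}\,\upsilon^l_{j,t-1},\qquad i\ne j,\ t\ge2.
\end{equation}
The networks and weights are fixed in advance. The estimated loss from repeating the current action is
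\[
r_{i,t}=\max_{b\in\cA}u_i(b,\upsilon^i_{-i,t})-u_i(a_{i,t},\upsilon^i_{-i,t}).
\]
Let $b_{i,t}$ be the maximizer selected by a fixed tie-breaking order. The agent moves to $b_{i,t}$ when the loss exceeds its switching cost.

\begin{algorithm}[H]
\caption{DFP with a switching cost for agent $i$}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $a_{i,1}$, estimates $\upsilon^i_{-i,1}$, $\beta>0$ and $\epsilon\ge0$.
\STATE Draw $\xi_i$ from the exponential law with mean $\beta$.
\FOR{$t=1,2,\dots$}
\STATE If $r_{i,t}>\epsilon+\xi_it^{-1/3}$, set $a_{i,t+1}=b_{i,t}$ and redraw $\xi_i$. Otherwise set $a_{i,t+1}=a_{i,t}$.
\STATE Update the frequency and the estimates \eqref{eq:cons}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All draws are independent of each other and of the game. The rule in \cite{aae22} corresponds to $\epsilon=\beta=0$. Our main results take $\epsilon=0$ and any $\beta>0$. Agents then best respond with a vanishing error, as in weakened FP \cite{lc}. The randomness separates their moves in time, a role played by inertia in \cite{mas}.

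\section{Convergence of DFP in Large Near-Potential Games}

\subsection{Preliminaries}

We treat discrete and continuous time together. A \emph{play} consists of a mixed profile $\sigma$ and a left-continuous step function $a:(1,\infty)\to\cA^N$ with finitely many jumps in bounded intervals. Its frequencies and time averages are
\[
f(t)=\frac1t\Big(\sigma+\int_1^ta(s)\,ds\Big),\quad
\langle F\rangle_t=\frac1t\int_1^tF(a(s))\,ds.
\]
A run of Algorithm~\ref{alg} gives a play with $\sigma=a_1$ and $a(t)=a_{\lceil t\rceil}$, and then $f(t)=f_t$ at integer times.

Agent $i$ \emph{switches} at $t$ if $a_i(t+)\ne a_i(t)$. The \emph{gain} of the switch is $u_i(a_i(t+),a_{-i}(t))-u_i(a(t))$. An agent \emph{settles} if it switches finitely often. We write
\[
\rho_i(t)=\max_bu_i(b,f_{-i}(t))-\langle u_i\rangle_t .
\]

\begin{definition}[Orderly Play]
A play is orderly if the following hold for every agent $i$.
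\begin{itemize}
\item[(O1)] Simultaneous switches occur finitely often. For each $\zeta>0$, finitely many switches have gain below $-\zeta$.
\item[(O2)] $\max_bu_i(b,f_{-i}(t))-u_i(a_i(t),f_{-i}(t))\to0$.
\item[(O3)] $\liminf_t\rho_i(t)\ge0$. If $g\ge0$ and finitely many switches of $i$ have gain above $g$, then $\limsup_t\rho_i(t)\le3g$.
\end{itemize}
\end{definition}

Property (O1) is an asymptotic form of the improvement principle for continuous-time and alternating FP \cite{msela,berger}. Property (O3) adapts the payoff identity of \cite{fl,mss}.

\subsection{Convergence Analysis}

We first show that Algorithm~\ref{alg} produces orderly plays under the communication assumptions of \cite{aae22}.

\begin{assumption}\label{as:net}
The edges that occur in infinitely many $\cE_t$ form a connected graph (strongly connected, if links are directed). Each of these edges occurs at least once in any $T_B$ consecutive steps.
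\end{assumption}

\begin{assumption}\label{as:w}
The weights in \eqref{eq:cons} sum to one and are bounded below by some $\eta\in(0,1)$.
\end{assumption}

In Lemmas~\ref{lem:est}--\ref{lem:orderly}, implied constants may depend on the game, the network and the inputs. They do not enter the final bounds. The first lemma is a standard consensus estimate; compare \cite{ae19}.

\begin{lemma}\label{lem:est}
Under Assumptions \ref{as:net}--\ref{as:w}, $\|\upsilon^i_{j,t}-f_{j,t}\|=O(1/t)$, uniformly over action sequences.
\end{lemma}
\begin{proof}
Fix $j$, let $B=(N-1)T_B$, and let $e_t$ be the largest error at time $t$. The estimate $\upsilon^i_{j,t+B}$ is a convex combination of estimates at time $t$ and of frequencies $f_{j,s}$ with $t\le s\le t+B$. The frequencies receive total weight at least $\eta^B$. To see this, follow a path from $j$ to $i$ and use self-weights while waiting for each edge. Since $\|f_{j,s}-f_{j,t+B}\|\le2B/t$, we obtain $e_{t+B}\le(1-\eta^B)e_t+2B/t$, which gives the claim.
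\end{proof}

In a pairwise game, Lemma~\ref{lem:est} yields
\begin{equation}\label{eq:U}
t\,u_i(b,\upsilon^i_{-i,t})=U_{i,t}(b)+O(1),
\end{equation}
where $U_{i,t}(b)=\sum_{s\le t}u_i(b,a_{-i,s})=t\,u_i(b,f_{-i,t})$.

\begin{lemma}\label{lem:sep}
Suppose Assumptions \ref{as:net}--\ref{as:w} hold and $\Gamma$ is pairwise. Almost surely, Algorithm~\ref{alg} satisfies the following for all large $t$.
\begin{itemize}
\item[(i)] $r_{i,t}\le\epsilon+O(t^{-1/3}\log t)$ for every $i$.
\item[(ii)] A switch at $t$ is the only switch in $[t-t^{1/4},t]$.
\item[(iii)] A switch at $t$ has gain at least $\epsilon-O(t^{-1/4})$.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{spell} of agent $i$ is a maximal interval of times on which its action is constant. Put $z_{i,t}=t^{1/3}(r_{i,t}-\epsilon)$, so that $i$ switches at $t$ exactly when $z_{i,t}>\xi_i$. If the current spell began at $\tau$, define
\[
M_{i,t}=\max\{0,z_{i,\tau},\dots,z_{i,t-1}\},\quad y_{i,t}=(z_{i,t}-M_{i,t})^+ .
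\]
By Lemma~\ref{lem:est}, estimates change by $O(1/t)$ per step. Hence $r_{i,\tau}=O(1/\tau)$, and $|r_{i,t}-r_{i,t-1}|=O(1/t)$ within a spell. It follows that
\begin{equation}\label{eq:y}
y_{i,t}=O(t^{-2/3})
\end{equation}
with a deterministic constant.

The history $a_1,\dots,a_t$ determines all estimates up to time $t$. It constrains the current draws only through the inequalities $\xi_i\ge M_{i,t}$. The exponential law is memoryless, so given this history the agents switch at $t$ independently, with probabilities
\begin{equation}\label{eq:haz}
1-\exp(-y_{i,t}/\beta).
\end{equation}

The largest of the first $t$ draws is $O(\log t)$ almost surely. Since $z_{i,t}\le\xi_i+y_{i,t}$, claim (i) follows.

By \eqref{eq:y} and \eqref{eq:haz}, the probability of a switch at $t$ together with another switch in $[t,t+2t^{1/4}]$ is $O(t^{-4/3+1/4})$. This is summable, and the Borel--Cantelli lemma gives (ii).

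For (iii), let $i$ switch at a large time $t$ with gain $g$, and let $W=\lfloor t^{1/4}\rfloor$. By (ii), the action profile and $\xi_i$ are constant on $[t-W,t]$. Consider
\[
s\big[u_i(b_{i,t},\upsilon^i_{-i,s})-u_i(a_{i,t},\upsilon^i_{-i,s})\big].
\]
This quantity exceeds $\epsilon s+\xi_is^{2/3}$ at $s=t$ and does not at $s=t-W$. By \eqref{eq:U}, it increases by $Wg+O(1)$ between these times. Thus $Wg+O(1)>\epsilon W$.
\end{proof}

\begin{lemma}\label{lem:orderly}
Suppose Assumptions \ref{as:net}--\ref{as:w} hold, $\Gamma$ is pairwise and $\epsilon=0$. From every initial condition, the play of Algorithm~\ref{alg} is almost surely orderly.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:est} and \ref{lem:sep} give (O1) and (O2). They also show that there are $O(T^{3/4})$ switches up to time $T$. Fix $i$ and drop it from the subscripts of $U$, $r$, $z$, $y$ and $b$. Telescoping gives
\[
U_T(a_{i,T})-\sum_{t\le T}u_i(a_t)=\sum_{t<T}\big[U_t(a_{i,t+1})-U_t(a_{i,t})\big].
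\]
Together with \eqref{eq:U} and (O2), this implies
\begin{equation}\label{eq:jumps}
T\rho_i(T)=\sum_{t<T:\ i\text{ switches at }t}t\,r_t+o(T).
\end{equation}
In particular, $\liminf\rho_i\ge0$.

It suffices to prove the upper bound in (O3) for each rational $g>0$. Call a time $s$ \emph{steep} if $u_i(b_s,a_{-i,s})-u_i(a_s)>g$. Steepness is determined by the history. On the event that $i$ switches at finitely many steep times, \eqref{eq:haz} and L\'evy's conditional Borel--Cantelli lemma give
\begin{equation}\label{eq:steep}
\sum_{s\text{ steep}}y_s<\infty\quad\text{almost surely.}
\end{equation}

A \emph{block} is a maximal interval on which the whole profile is constant. Let $I$ be a finite block with first time $s_0$. If $s\in I$ is not steep, \eqref{eq:U} gives $sr_s\le s_0r_{s_0}+(s-s_0)g+O(1)$. Therefore
\[
z_s-z_{s_0}\le g\sum_{s'\in I}(s')^{-2/3}+O(s_0^{-2/3}).
\]
Apply this to the last non-steep $s\in I$ with $y_s>0$, if there is one. For that time, $y_{s_0}+\dots+y_s\le y_{s_0}+z_s-z_{s_0}$. Using \eqref{eq:y}, we obtain
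\begin{equation}\label{eq:block}
\sum_{s\in I\text{ not steep}}y_s\le g\sum_{s\in I}s^{-2/3}+O(s_0^{-2/3}).
\end{equation}

A spell $[\tau,t]$ that ends in a switch is a union of blocks. It satisfies $tr_t=t^{2/3}\sum_{s=\tau}^ty_s$, and
\[
t^{2/3}\sum_{s=\tau}^ts^{-2/3}\le3t^{2/3}\big(t^{1/3}-(\tau-1)^{1/3}\big)\le3(t-\tau+1).
\]
By the bound on the number of switches, the sum of $s_0^{-2/3}$ over blocks that start before $T$ is $O(T^{1/12})$. Hence \eqref{eq:steep} and \eqref{eq:block} bound the sum in \eqref{eq:jumps} by $3gT+O(T^{2/3+1/12})$. This proves (O3).
\end{proof}

No switching cost is needed in continuous time. There, $X_i(t)=tf_i(t)$ starts at $\sigma_i$, and its derivative is a mixed best response to $f_{-i}(t)$. In a pairwise game, each function
\[
G_{i,b,b'}=t\,[u_i(b,f_{-i})-u_i(b',f_{-i})],\qquad b\ne b',
\]
is linear on the space of pairs $(t,X)$ in which the entries of each $X_i$ sum to $t$. We call the game \emph{generic} if two conditions hold. First, no agent is indifferent between two actions against a pure profile. Second, functions with different indices $(i,\{b,b'\})$ are not proportional, unless both are multiples of $t$. A fixed pairwise game becomes generic almost surely if an independent continuous random variable is added to the payoff of each action of each agent. Indeed, each violation imposes a nontrivial linear equation on these variables.

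The next lemma uses a volume argument in the spirit of \cite{smk}.

\begin{lemma}\label{lem:cont}
In a generic pairwise game, continuous-time FP has a unique solution from almost every $\sigma$, and this solution is an orderly play.
\end{lemma}
\begin{proof}
Call the zero sets of the $G_{i,b,b'}$ that meet $\{t\ge1\}$ \emph{walls}. They are distinct hyperplanes. Off the walls, the velocity of $(t,X)$ is $(1,a)$, where $a$ is the unique best-response profile. Near a point that lies only on the wall of $G_{i,b,b'}$, the best responses $a_{-i}$ are unique and constant. Along any solution,
\[
\dot G_{i,b,b'}=u_i(b,a_{-i})-u_i(b',a_{-i})\ne0
\]
there, whatever agent $i$ plays. So solutions cross the wall with equal normal speeds on both sides, and they are locally unique in both time directions.

Follow a solution until it meets two walls at once or its crossings accumulate. For a fixed finite sequence of walls and velocities, the map from $\sigma$ to the last crossing point is a composition of parallel projections between hyperplanes. It is thus an affine bijection, and the initial points that lead to two walls at once form a null set.

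These projections preserve flux, that is, area times normal speed. On the slice $t=1$, flux is a multiple of Lebesgue measure. By backward uniqueness, the maps from $\sigma$ to the $k$th crossing point are injective and have disjoint images for different $k$. The integral over $\sigma$ of the number of crossings before time $T$ is therefore bounded by a multiple of the flux through the walls in $\{1\le t\le T,\ X\ge0\}$. This flux is finite. Thus crossings accumulate only for a null set of $\sigma$.

For the remaining $\sigma$, each switch involves one agent. If it goes from $b'$ to $b$, its gain is $\dot G_{i,b,b'}>0$. This gives (O1), and (O2) is immediate. Finally, $t\max_bu_i(b,f_{-i}(t))$ is continuous and has derivative $u_i(a(t))$ between crossings. So $\rho_i(t)=O(1/t)$, which gives (O3).
\end{proof}

We now specify the potential.

\begin{assumption}\label{as:pot}
The game $\hat\Gamma$ has potential
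\[
u(a)=\sum_{\{i,j\}\in\cH}\phi_{ij}(a_i,a_j)+\sum_{i\in\cN}h_i(a_i),
\]
where the graph $\cH$ has degrees at most $\Delta$, with $\Delta\ge2$, and the $\phi_{ij}$ are arbitrary fixed functions. The $NK$ preferences $h_i(b)$ are independent and have densities bounded by one.
\end{assumption}

The density bound fixes the unit in which $\delta$ is measured. The interaction graph $\cH$ is unrelated to the communication network. From here on, adjacency and components refer to $\cH$.

Fix $\delta>0$. The \emph{gap} of agent $i$ is
\[
\gamma_i=\min_{b\ne b',\ a_{-i}}|u(b,a_{-i})-u(b',a_{-i})|.
\]
Excluding the agents with gaps of order $\delta$ is not enough, because a group of them can accumulate small losses of potential and then move a neighbor with a larger gap. We therefore grow an exceptional set $S$. For $i\notin S$, let $n_i(S)$ be the size of the component of $i$ in $S\cup\{i\}$. Start from $S=\emptyset$. While some $i\notin S$ satisfies
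\begin{equation}\label{eq:grow}
\gamma_i\le2\delta K^{n_i(S)-1},
\end{equation}
add the smallest such $i$. The final set $S$ depends only on $u$ and $\delta$.

\begin{lemma}\label{lem:settle}
Suppose Assumption~\ref{as:pot} holds and $d(\Gamma,\hat\Gamma)\le\delta$. In every orderly play of $\Gamma$, all agents outside $S$ settle.
\end{lemma}
\begin{proof}
By (O1), after some time all switches are unilateral and change $u$ by at least $-2\delta$. We consider only these switches. For $i\notin S$ we have $\gamma_i>2\delta$, so each switch of $i$ raises $u$ by at least $\gamma_i$.

Let $C$ be a component of $S$, and consider a period in which no agent outside $C$ and adjacent to it switches. The changes of $u$ caused by members of $C$ are then increments of one fixed function of $a_C$. Erasing loops from the path of $a_C$ leaves at most $K^{|C|}-1$ steps and preserves the sum of the increments. This sum is therefore at least $-\theta_C$, where
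\begin{equation}\label{eq:theta}
\theta_C=2\delta(K^{|C|}-1).
\end{equation}

Let $k_i$ count the switches of $i\notin S$ up to a given time, and write $i\sim C$ if $i$ is adjacent to $C$. The switches in $C$ fall into at most $1+\sum_{i\sim C}k_i$ such periods. Hence
\[
\max u-\min u\ge\sum_{i\notin S}k_i\Big(\gamma_i-\sum_{C\sim i}\theta_C\Big)-\sum_C\theta_C .
\]
Since $\sum_{C\sim i}|C|=n_i(S)-1$, we have $\sum_{C\sim i}\theta_C\le2\delta(K^{n_i(S)-1}-1)$. As \eqref{eq:grow} fails for $i\notin S$, the coefficient of each $k_i$ exceeds $2\delta$. So the counts are bounded.
\end{proof}

The size of $S$ is controlled by the parameter
\[
p=2\Delta^2K^{\Delta+2}\delta .
\]
The proof uses the intermediate-cluster argument of Aizenman and Lebowitz \cite{al}.

\begin{lemma}\label{lem:perc}
Suppose Assumption~\ref{as:pot} holds, and let $m\ge1$ be an integer with $K^{2\Delta m}p\le1$. Let $\Omega$ be the event that every component of $S$ has at most $m$ agents. Then
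\begin{equation}\label{eq:prob}
\Pr(\Omega)\ge1-2Np^{(m+1)/2},\qquad\mathbb E\big[|S|\one_\Omega\big]\le3pN.
\end{equation}
\end{lemma}
\begin{proof}
The gap $\gamma_i$ depends only on $h_i$, so the gaps are independent. A union bound over pairs of actions and over the actions of the neighbors gives $\Pr(\gamma_i\le x)\le K^{\Delta+2}x$.

Call a connected set of $n$ agents \emph{soft} if all its gaps are at most $2\delta K^{n-1}$. Components only grow during the construction, so at every stage they are soft. A given agent lies in at most $\Delta^{2n}$ connected sets of size $n$, since each is covered by a walk around a spanning tree. The expected number of soft sets of size $n$ that contain this agent is thus at most $(pK^{n-1})^n$. For $n\le\Delta m+1$, this is at most $p^{n/2}$. Note also that $p\le1/16$.

If $\Omega$ fails, consider the first component whose size exceeds $m$. It consists of one new agent and at most $\Delta$ older components, so its size is at most $\Delta m+1$. The probability of a soft set with size in this range is at most $N\sum_{n>m}p^{n/2}\le2Np^{(m+1)/2}$.

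On $\Omega$, each member of $S$ lies in a soft set of size at most $m$. Hence $\mathbb E[|S|\one_\Omega]\le N(p+\sum_{n\ge2}p^{n/2})\le3pN$.
\end{proof}

Agents in $S$ may never settle. Their regret is nevertheless bounded in terms of the size of their own component.

\begin{lemma}\label{lem:regret}
Suppose Assumption~\ref{as:pot} holds, $\Gamma$ is pairwise and $d(\Gamma,\hat\Gamma)\le\delta$. For every orderly play and every component $C$ of $S$ with $n$ agents,
\[
\limsup_{t\to\infty}\sum_{i\in C}R_i(f(t))\le10nK^n\delta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:settle}, the outside neighbors of $C$ settle. Let $\psi(a_C)$ be the sum of the terms of $u$ that involve $C$, with these neighbors at their final actions. Let $\psi^-$ and $\psi^+$ be the least and greatest values that $\psi(a_C(t))$ takes at arbitrarily late times. The loop-erasure bound \eqref{eq:theta} gives $\psi^+-\psi^-\le\theta:=\theta_C$. Late switches in $C$ thus have gain at most $\theta+\delta$, and (O3) yields
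\begin{equation}\label{eq:rho}
-o(1)\le\rho_i(t)\le3(\theta+\delta)+o(1),\qquad i\in C.
\end{equation}

Write $[F]_t=\langle F\rangle_t-F(f(t))$, so that $R_i(f(t))=\rho_i(t)+[u_i]_t$. We have $[F]_t\to0$ if $F$ depends on one agent's action. The same holds if $F$ depends on two agents and one of them settles.

Fix an action $b$. Up to an error bounded by $\delta$, the function $u_i(a)$ equals $u_i(b,a_{-i})+u(a)-u(b,a_{-i})$. Because $\Gamma$ is pairwise, this expression is the sum of the terms $\phi_{ij}(a_i,a_j)$ at $i$ and of functions of single actions. Summing over $i\in C$ counts each edge inside $C$ twice, so
\[
\Big|\sum_{i\in C}[u_i]_t-2[\psi]_t\Big|\le2n\delta+o(1).
\]
Put $R(t)=\sum_{i\in C}R_i(f(t))$ and $\Psi(t)=\psi(f_C(t))$. With \eqref{eq:rho}, we obtain
\begin{align}
R&\ge2(\psi^--\Psi)-2n\delta-o(1),\label{eq:Rlow}\\
R&\le2(\psi^+-\Psi)+3n\theta+5n\delta+o(1).\label{eq:Rup}
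\end{align}
Between switches, $t\dot f=a-f$. Multilinearity and (O2) give
\begin{align*}
t\dot\Psi&=\sum_{i\in C}\big[u(a_i,f_{-i})-u(f)\big]+o(1)\\
&\ge R-n\delta-o(1).
\end{align*}
By \eqref{eq:Rlow}, the derivative of $t^2\Psi$ is at least $t(2\psi^--3n\delta-o(1))$. Hence $\liminf\Psi\ge\psi^--3n\delta/2$. Substituting in \eqref{eq:Rup},
\[
\limsup R\le(2+3n)\theta+8n\delta\le10nK^n\delta .
\]
\end{proof}

We can now state the main convergence result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:pot} holds. Let $\delta>0$, and let $m\ge1$ be an integer with $K^{2\Delta m}p\le1$. The set $S$ and the event $\Omega$ satisfy \eqref{eq:prob}. On $\Omega$, the following hold for every pairwise game $\Gamma$ with $d(\Gamma,\hat\Gamma)\le\delta$ and every orderly play of $\Gamma$.
\begin{itemize}
\item[(i)] Each agent outside $S$ settles, and its regret tends to zero.
\item[(ii)] Every limit point of $f(t)$ lies in $\Sigma_\alpha$, where $\alpha=10mK^m\delta\le\sqrt\delta$.
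\end{itemize}
Under Assumptions \ref{as:net}--\ref{as:w}, this applies almost surely to Algorithm~\ref{alg} with $\epsilon=0$, from every initial condition. If $\Gamma$ is generic, it applies to continuous-time FP from almost every initial condition.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:perc} gives \eqref{eq:prob}. Agents outside $S$ settle by Lemma~\ref{lem:settle}. Their frequencies converge to their final actions, so their regrets vanish by (O2). Lemma~\ref{lem:regret} bounds the other limiting regrets by $\alpha$. Since $mK^m\le K^{\Delta m}\le p^{-1/2}$ and $p\ge128\delta$, we have $\alpha\le\sqrt\delta$. The last two statements follow from Lemmas~\ref{lem:orderly} and \ref{lem:cont}.
\end{proof}

\begin{corollary}\label{cor}
Fix $K$ and $\Delta$, and consider the games and plays of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] Let $N\to\infty$ with $0<\delta\le\exp(-3\sqrt{\Delta\ln K\ln N})$. With probability tending to one, all but $\sqrt\delta N$ agents settle and all limit points lie in $\Sigma_{\sqrt\delta}$.
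\item[(ii)] Let $\delta\to0$ with $N\le\delta^{-k}$ for a fixed integer $k\ge1$. With probability $1-O(\delta)$, all limit points lie in $\Sigma_{O(\delta)}$. The constants depend only on $K$, $\Delta$ and $k$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $m=\lfloor\ln(1/p)/(2\Delta\ln K)\rfloor$. For large $N$,
\[
1-\Pr(\Omega)\le2N\exp\Big(-\frac{\ln^2(1/p)}{4\Delta\ln K}\Big)\le\frac2N .
\]
By Markov's inequality, the probability that $\Omega$ holds and $|S|>\sqrt\delta N$ is $O(\sqrt\delta)$. For (ii), take $m=2k+1$.
\end{proof}

In contrast with \cite{cop,aae22}, these results assume nothing about the number or separation of the equilibria of $\Gamma$, and they allow $N\delta\to\infty$. The game $\Gamma$ may be chosen after the preferences are drawn, and it may contain interactions outside $\cH$. All limit points of a play are approximate equilibria that share one pure profile outside $S$. We do not claim that they are close to an exact NE.

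If the agents know a bound on $\delta$ and accept a permanent loss, the restriction on $N$ disappears. The following is the DFP counterpart of the stopping rule for sequential best responses in \cite{ms96,rokade}.

\begin{proposition}\label{prop}
Suppose Assumptions \ref{as:net}--\ref{as:w} hold, and let $\Gamma$ be a pairwise game within distance $\delta$ of any potential game. If $\epsilon>\delta$, Algorithm~\ref{alg} almost surely stops switching at a pure $\epsilon$-NE.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sep}, each late switch is unilateral and raises the potential by at least $(\epsilon-\delta)/2$. So all agents settle. The estimates converge to the final profile, which lies in $\Sigma_\epsilon$ by Lemma~\ref{lem:sep}(i).
\end{proof}

\section{Oscillation Beyond the Critical Size}

We show that the exponent $\sqrt{\ln N}$ in Corollary~\ref{cor} has the right order. The game is assembled from counters, each of which can drive another counter with payoffs twice as large. A chain of about $\log_2(1/\delta)$ counters then amplifies a cycle at payoff scale $\delta$ to scale one. The preferences leave such a chain intact with probability $\exp(-\Theta(\log^2(1/\delta)))$, and one intact chain is enough. Each counter uses a ladder of best responses, as in the cycles of Shapley \cite{shapley} and Foster and Young \cite{fy}.

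Let $\cA=\mathbb Z_{48}\times\{0,1\}^2$, so that $K=192$. An action $x$ has a level $\ell(x)$ and two bits $c_1(x),c_2(x)$. Its \emph{output} is $0$ on levels $0,\dots,23$ and $1$ on the other levels. All preferences $h_i(b)$ are independent and uniform on $[-1/2,1/2]$. We work on the almost sure event that they are distinct.

A \emph{cell} consists of a leader with action $x$ and a follower with action $x'$. It has a scale $\lambda\le1$ and two inputs $\omega_1,\omega_2$. Each input is either the constant $0$ or the output of the follower of another cell, which is then said to \emph{feed} it. The pair $(x,x')$ is \emph{legal} if $x=x'$ or $\ell(x)=\ell(x')+1$. With $P=10^5$, the cell adds to the potential $\lambda$ times
\begin{align}
&-P\,\one\{(x,x')\text{ illegal}\}-3\cdot\one\{\ell(x)=\ell(x')+1\}\notag\\
&-(\ell(x')\bmod24)+10\sum_{k=1}^2\one\{c_k(x)=\omega_k\}.\label{eq:cell}
\end{align}

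Let $D=\lfloor\sqrt{(\log_2N)/768}\rfloor-1$. For large $N$, we arrange the agents as follows.
\begin{itemize}
\item There are $\lfloor\sqrt N\rfloor$ \emph{branches}. Each is a chain of cells with scales $2^{-D},2^{-D+1},\dots,1$. Its first cell is called a \emph{motor}.
\item There is one \emph{trunk}, a chain of cells of scale one. The last cell of the $j$th branch feeds the second input of the $j$th trunk cell.
\item One \emph{observer}, with action $x$, adds the term $10\cdot\one\{c_1(x)=\omega\}$, where $\omega$ is the output of the last trunk cell.
\end{itemize}
Within each chain, a cell feeds the first input of the next cell. Unused inputs are $0$. The trunk contains all remaining agents, except for one isolated agent if parity requires it. The interaction graph is a forest with degrees at most three, and Assumption~\ref{as:pot} holds.

In $\hat\Gamma$, each agent receives its preference and the terms that involve its action. The game $\Gamma$ differs only in that each motor's leader also receives $6\lambda\cdot\one\{\ell(x)=\ell(x')+1\}$. Thus $\Gamma$ is pairwise and almost surely generic. For large $N$,
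\begin{equation}\label{eq:dist}
d(\Gamma,\hat\Gamma)=6\cdot2^{-D}\le\exp(-\sqrt{\ln N}/40).
\end{equation}

A cell is \emph{intact} if the $2K$ preferences of its agents lie in $[-\lambda/2,\lambda/2]$. Cells of scale one are always intact. When analyzing an intact cell, we divide its two utilities by $\lambda$. Each then has the form
\begin{equation}\label{eq:v}
-P\,\one\{(x,x')\text{ illegal}\}+v,\qquad\max v-\min v\le50 .
\end{equation}
Here we use that the follower's output enters a single term, whose normalized weight is at most $20$.

If $\ell(x)=\ell(x')+1$, then whatever the other agents play,
\begin{equation}\label{eq:copy}
\text{the follower gains at least $1$ by copying $x$.}
\end{equation}
Indeed, the gain is at least $3-1-1$ if the output stays the same, and at least $3+23-20-1$ if it changes.

\begin{lemma}\label{lem:cell}
Consider an intact cell in an orderly play of $\Gamma$, and let $\ell(t)$ be its follower's level. After some time, the following hold.
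\begin{itemize}
\item[(i)] The pair is legal, and $\ell(t)$ changes only by $+1$.
\item[(ii)] The frequency of each of its agents puts mass at least $0.99$ on the levels $\ell(t)-1,\ell(t),\ell(t)+1$.
\item[(iii)] Successive changes of the output, at times $t<t'$, satisfy $t'>\Lambda^2t$, where $\Lambda=2\cdot10^6$.
\end{itemize}
\end{lemma}
\begin{proof}
A unilateral switch from a legal pair to an illegal pair has gain at most $50-P$. By (O1), the pair is eventually always legal or always illegal. Suppose it is illegal. The follower's late gains are then at most $50$, and its average payoff is at most $-P+\max v+o(1)$. Against $f(t)$, the leader's most frequent action would give the follower at least $-P+P/K+\min v$. So the follower has $\liminf\rho\ge P/K-50>150$, contrary to (O3).

The pair is therefore eventually legal. The follower can then change its level only by the move in \eqref{eq:copy} or by its reverse. Property (O1) excludes the reverse at late times, which proves (i).

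By (i), (O2) and (O3), each agent's current action earns at least $\min v-o(1)$ against $f(t)$. By \eqref{eq:v}, its partner's frequency puts mass at most $50/P+o(1)$ on actions that are illegal with it. This gives (ii).

If $t<t'$ and $\ell(t')=\ell(t)+3$, the two sets of levels in (ii) are disjoint. At time $t'$, the earlier set has mass at least $0.99\,t/t'$ and at most $0.01$. So $t'\ge99t$. The follower passes through $24$ levels between changes of the output, and $99^7>\Lambda^2$. This proves (iii).
\end{proof}

We say that an intact cell \emph{runs} if its follower's level changes infinitely often.

\begin{lemma}\label{lem:run}
In an orderly play of $\Gamma$, every intact motor runs. Any other intact cell runs if all cells that feed it are intact and at least one of them runs.
\end{lemma}
\begin{proof}
Suppose the follower's level is eventually a constant $\ell$. The gain of each of its late switches is then a difference of two of its preferences. These are distinct, so by (O1) the late gains are positive. Hence the follower settles on some action $x'=(\ell,c)$, and its frequency converges to $x'$.

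We claim that there are arbitrarily large $t$ for which the input pair $\omega$ is constant on $(t,\Lambda t]$, with $\omega\ne c$ unless the cell is a motor. For a motor, the inputs are always constant. Otherwise, let a running cell feed input $k$. By Lemma~\ref{lem:cell}(iii), $\omega_k\ne c_k$ on arbitrarily late intervals $(t,\Lambda^2t]$. The other input changes at most once in such an interval. So both inputs are constant on $(t,\Lambda t]$ or on $(\Lambda t,\Lambda^2t]$, which proves the claim.

Fix such a $t$. During $[4t,\Lambda t]$, each input has its current value with frequency at least $3/4$. Matching it is therefore worth at least $5$ more to the leader than not matching it. Up to $o(1)$, the action $x^*=(\ell+1,\omega)$ has the following advantages against the frequencies.
\begin{itemize}
\item It beats the other actions of level $\ell+1$ by at least $5-1$.
\item It beats $x'$ by at least $3-1$ in a motor, and by at least $5-3-1$ otherwise.
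\item It beats the actions that are illegal with $x'$ by at least $P-50$.
\end{itemize}
By (O2), the leader plays $x^*$ throughout $[4t,\Lambda t]$ when $t$ is large. At time $\Lambda t$, the frequency of $x^*$ is at least $1-4/\Lambda$. By \eqref{eq:v} and \eqref{eq:copy}, the follower then prefers $x^*$ to $x'$ by at least
\[
1-\frac4\Lambda-\frac4\Lambda(P+50)>\frac12 .
\]
This contradicts (O2).
\end{proof}

\begin{theorem}\label{thm:lower}
The games above have $K=192$, $\Delta=3$ and utilities bounded independently of $N$, and they satisfy \eqref{eq:dist}. With probability tending to one as $N\to\infty$, every orderly play of $\Gamma$ has the following properties.
\begin{itemize}
\item[(i)] For all but $O(\sqrt{N\log N})$ agents, $f_i(t)$ has two limit points at distance at least $1.96$.
\item[(ii)] $f(t)\notin\Sigma_{1/2}$ at arbitrarily late times.
\end{itemize}
Under Assumptions \ref{as:net}--\ref{as:w}, this applies almost surely to Algorithm~\ref{alg} with $\epsilon=0$, from every initial condition. It also applies to continuous-time FP from almost every initial condition.
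\end{theorem}
\begin{proof}
All cells of a given branch are intact with probability
\[
\prod_{k=0}^D2^{-2Kk}=2^{-KD(D+1)}\ge N^{-1/4}.
\]
Branches are independent. So with probability at least $1-\exp(-\lfloor\sqrt N\rfloor N^{-1/4})$, some branch is intact, say the $j$th. By Lemma~\ref{lem:run}, all its cells run. Every cell that feeds a trunk cell has scale one and is therefore intact. Applying Lemma~\ref{lem:run} again, all trunk cells from the $j$th onward run. These cells contain all but $O(D\sqrt N)$ agents.

A running cell visits every level at arbitrarily late times. By Lemma~\ref{lem:cell}(ii), each of its agents has limit points with mass at least $0.99$ on disjoint sets of levels. This proves (i).

For (ii), let the last trunk output change from $0$ to $1$ at a large time $t$. By Lemma~\ref{lem:cell}(iii), it equals $0$ on $(t/\Lambda,t]$ and $1$ on $(t,\Lambda t]$. On $[4t/\Lambda,t]$, the observer's actions with $c_1=0$ beat the others by at least $4$. By (O2), it plays only those actions there. At time $4t$ they have total frequency at least $(1-4/\Lambda)/4$, and each is suboptimal by at least $4$. The observer's regret is then at least $1-4/\Lambda$.

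The last two statements follow from Lemmas~\ref{lem:orderly} and \ref{lem:cont}.
\end{proof}

The oscillation is caused by the perturbation. In $\hat\Gamma$ all gaps are positive almost surely, so (O1) makes every agent settle. The example extends to all $K\ge192$ by adding strictly dominated actions, which are eventually unused by (O2). Corollary~\ref{cor} and Theorem~\ref{thm:lower} therefore establish \eqref{eq:law} for every fixed $K\ge192$ and $\Delta\ge3$. We have not optimized the constants, and the example requires very large $N$.

\section{Conclusion}

For pairwise games near a bounded-degree potential with random preferences, DFP with vanishing switching costs tolerates incentive errors of size $\exp(-C\sqrt{\log N})$. This is larger than every inverse power of $N$. Up to this level, with high probability, persistent switching is confined to small groups and every agent has small limiting regret. The order of the exponent cannot be improved in general, since one rare group can keep almost the whole network oscillating. It remains open whether the same law holds for discrete-time DFP without switching costs, for interactions among three or more agents, and for agents with two actions.

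\end{document}
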